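# A SHORT CONVERGENCE PROOF FOR THE INEXACT MODIFIED SUBGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Burachik, Iusem and Melo for their Inexact Modified Subgradient (IMSg) algorithm. The setting is theirs: the primal space is reflexive, the multipliers lie in a Hilbert space, the parameterization is weakly lower semicontinuous and weakly level-compact, the augmenting function dominates the norm, and the errors tend to zero. One inequality, obtained by expanding a square, yields both primal and dual convergence. In an infinite run with the first stepsize rule, the primal sequence is bounded and all its weak accumulation points are solutions. The lower bound originally imposed on the parameters $\alpha_k$ is not needed. If a dual solution exists and the original error condition holds, the dual sequence converges in norm to a dual solution. Under these two assumptions the same inequality bounds the number of iterations for the second stepsize rule. An example shows that primal convergence for the second rule needs a hypothesis which was omitted from its original statement.

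**Key words.** Nonconvex optimization, augmented Lagrangian duality, modified subgradient algorithm, inexact subproblems, finite termination.

**AMS subject classifications.** 90C26; 49M29; 65K10

## 1. Introduction

Augmented Lagrangians associate with a nonconvex problem a concave dual problem which, under mild conditions, has the same optimal value [11, Chapter 11]. A subgradient method can then be applied to the dual. The delicate question is whether the points computed in its subproblems approach a primal solution.

Gasimov [9] introduced a modified subgradient method for the sharp Lagrangian, along which the dual values increase. Its primal iterates may fail to approach a solution [2, Example 1]. An inexact version was studied in [5], and stepsizes that ensure primal convergence were found in [3]. Burachik, Iusem and Melo [4] extended these stepsizes to inexact subproblems, general augmenting functions and infinite dimensional spaces. Their main result consists of Theorems 3.8, 3.9 and 3.13 of [4] (all numbers refer to the preprint version). It concerns the first of two stepsize rules. It gives primal convergence when certain parameters $\alpha_k$ are bounded away from zero. Under a condition on the errors, it also gives weak convergence of the dual sequence when a dual solution exists. Burachik and Liu [6] later treated a more general Lagrangian and proved strong dual convergence.

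We derive the main result of [4] from one estimate. The increase of the Lagrangian between iterations $0$ and $k$, evaluated at the $k$-th primal point, is a sum over the earlier steps. After normalization, step $i$ contributes at least its length times $1+\langle v_i,v_k\rangle$, where the vectors $v_i$ lie in the unit ball. This factor is nonnegative and symmetric in $i$ and $k$. Summing over $k$ therefore produces a square, which bounds the total length of the steps taken when the normalized increase is small (Lemma 3.3). The device of comparing a quadratic lower bound with a linear upper bound is borrowed from the perceptron convergence proof of Block [1] and Novikoff [10].

Primal convergence, dual convergence and finite termination each follow by choosing the two constants in this lemma. Theorem 3.5 below contains the main result of [4], with no lower bound on $\alpha_k$ and with the strong convergence found in [6]. For the second rule we recover [4, Theorem 3.14], with one qualification. The original proof of part (b) uses $\inf_k\alpha_k>0$, although the statement does not assume it. We prove part (b) under that hypothesis. Without it, we show that two of the conclusions can fail and that the others remain true. No result of the cited papers is used in our proofs.

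Section 2 fixes the setting. Section 3 recalls the algorithm and proves the estimates that hold for all stepsizes. The two rules are treated in Sections 3.1 and 3.2, and Section 3.3 compares the argument with earlier ones.

## 2. Preliminaries

Throughout, $X$ is a reflexive Banach space and $H$ is a real Hilbert space. The primal problem is to minimize a proper function $\varphi:X\to\mathbb R\cup\{+\infty\}$. We are given a *dualizing parameterization*, that is, a function $f:X\times H\to\mathbb R\cup\{+\infty\}$ with $f(\cdot,0)=\varphi$. As in [4], $f$ is assumed to be weakly lower semicontinuous (w-lsc) and to have the following property.

**Definition 2.1.** The function $f$ is *weakly level-compact* if, given $\bar z\in H$ and $a\in\mathbb R$, one can find a weak neighborhood $V$ of $\bar z$ and a weakly compact set $B\subset X$ such that $z\in V$ and $f(x,z)\le a$ imply $x\in B$.

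The *augmenting function* $\sigma:H\to[0,+\infty]$ satisfies $\sigma(0)=0$ and

$(\mathbf{A_0})$: $\ \sigma(z)\ge\|z\|$ for all $z\in H$.

These are our standing assumptions. The remaining ones of [4], such as weak lower semicontinuity of $\sigma$, will not be used. For $(y,c)\in H\times\mathbb R_+$ put

$$\Phi_{(y,c)}(x,z):=f(x,z)-\langle z,y\rangle+c\,\sigma(z),\qquad q(y,c):=\inf_{(x,z)\in X\times H}\Phi_{(y,c)}(x,z).$$

The augmented Lagrangian is $\inf_z\Phi_{(y,c)}(x,z)$, and the dual problem is to maximize $q$ over $H\times\mathbb R_+$. We write $M_P$ and $M_D$ for the primal and dual optimal values, and $D_*$ for the set of dual solutions. Taking $z=0$ in the infimum gives weak duality:

$$M_D\le M_P<+\infty. \tag{2.1}$$

By $(A_0)$ and the Cauchy–Schwarz inequality, whenever $\sigma(z)<+\infty$ we have

$$\Phi_{(y',c')}(x,z)\ \ge\ \Phi_{(y,c)}(x,z)+\big(c'-c-\|y'-y\|\big)\sigma(z). \tag{2.2}$$

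The next two facts are standard. Their arguments appear in the proofs of [4, Theorem 3.3, Lemmas 3.2 and 3.6].

**Proposition 2.2.** *If $c\ge0$ and $\|y'-y\|\le c'-c$, then $q(y',c')\ge q(y,c)$.*

*Proof.* If $c'=c$, then $y'=y$. Otherwise $c'>0$, so points with $\sigma(z)=+\infty$ do not affect $q(y',c')$, and (2.2) applies to all other points. □

**Lemma 2.3.** *Let $\{z_j\}$ be bounded and let $\gamma:=\limsup_j f(x_j,z_j)<+\infty$. Then $\{x_j\}$ is bounded, and hence has weak accumulation points. If also $z_j\to0$, each such point $\bar x$ satisfies $M_P\le\varphi(\bar x)\le\gamma$.*

*Proof.* Suppose that $\|x_j\|\to\infty$ along a subsequence. Refine it so that $z_j$ converges weakly to some $\bar z$. Definition 2.1, with any real $a>\gamma$, places a tail of this subsequence of $\{x_j\}$ in a weakly compact set. Such a set is bounded, a contradiction.

If $z_j\to0$, then $(\bar x,0)$ is a weak accumulation point of $\{(x_j,z_j)\}$. It therefore lies in the weakly closed set $\{f\le a\}$ for every real $a>\gamma$. □

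## 3. The Inexact Modified Subgradient Algorithm (IMSg)

The following is the algorithm of [4]. We abbreviate $\Phi_k:=\Phi_{(y_k,c_k)}$ and $q_k:=q(y_k,c_k)$.

**Step 0.** Fix $(y_0,c_0)\in H\times\mathbb R_+$ with $q_0>-\infty$. Fix numbers $\epsilon_*>0$, $\alpha>0$ and $\delta\in[0,1)$, parameters $\alpha_k\in(0,\alpha)$, and tolerances $r_k\ge0$ with $r_k\to0$. Set $k:=0$.

**Step 1.** Find $(x_k,z_k)$ with $\Phi_k(x_k,z_k)\le q_k+r_k$. If $z_k=0$ and $r_k\le\epsilon_*$, stop. If $z_k=0$ and $r_k>\epsilon_*$, replace $r_k$ by $\delta r_k$ and repeat Step 1. If $z_k\neq0$, go to Step 2.

**Step 2.** Choose a stepsize $s_k\ge0$ and set

$$y_{k+1}:=y_k-s_kz_k,\qquad c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k).$$

Increase $k$ by one and return to Step 1.

Like the theorems of [4], our statements concern any run of this scheme. Thus the points required in Step 1 are taken to exist, which is automatic if $r_k>0$. Likewise $\sigma(z_k)$ is finite in Step 2, which is automatic if $c_k>0$. Since $\delta<1$, Step 1 is repeated only finitely often for each $k$, and $x_k,z_k,r_k$ denote the final values.

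Let $I$ be the set of indices at which Step 2 is performed. The error condition of [4] is the following. We assume it only where we say so.

$(\mathbf{A_1})$: There is $R>0$ such that $q_k+r_k\le M_D+R\,\sigma(z_k)$ for all $k\in I$.

For $k\in I$ we have $\sigma(z_k)\ge\|z_k\|>0$, so we may define

$$t_k:=s_k\sigma(z_k),\qquad v_k:=z_k/\sigma(z_k).$$

Then $\|v_k\|\le1$, and Step 2 reads

$$y_{k+1}=y_k-t_kv_k,\qquad c_{k+1}=c_k+(1+\alpha_k)t_k. \tag{3.1}$$

We begin with the results that hold for every choice of stepsizes.

**Proposition 3.1.** *i) For $m\ge k$ we have $\|y_m-y_k\|\le c_m-c_k$. In particular, $\{c_k\}$ and $\{q_k\}$ are nondecreasing.*

*ii) If IMSg stops at iteration $k$, then $x_k$ and $(y_k,c_k)$ are $\epsilon_*$-optimal, that is, $\varphi(x_k)\le M_P+\epsilon_*$ and $q_k\ge M_D-\epsilon_*$.*

*Proof.* Item (i) follows from (3.1), the triangle inequality and Proposition 2.2. For (ii), $z_k=0$ and (2.1) give

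$$M_D\le M_P\le\varphi(x_k)=\Phi_k(x_k,0)\le q_k+\epsilon_*\le M_P+\epsilon_*.\qquad\square$$

The proof revolves around the quantities

$$G_k:=\sum_{i<k}t_i\big(1+\langle v_i,v_k\rangle+\alpha_i\big),\qquad k\in I. \tag{3.2}$$

Since $1+\langle v_i,v_k\rangle\ge0$, every term of this sum is nonnegative. Put $\Delta:=M_P-q_0+\sup_kr_k\in[0,+\infty)$.

**Lemma 3.2.** *a) For all $k\in I$,*

$$f(x_k,z_k)\le q_k+r_k+\langle z_k,y_0\rangle, \tag{3.3}$$

$$\|z_k\|\,G_k\le\Delta. \tag{3.4}$$

*b) If $(A_1)$ holds and $(\bar y,\bar c)\in D_*$, then for all $k\in I$,*

$$G_k\le C_*:=R+\bar c+\|\bar y-y_0\|. \tag{3.5}$$

*Proof.* By (3.1), $G_k=c_k-c_0-\langle v_k,y_k-y_0\rangle$. Therefore

$$\Phi_0(x_k,z_k)+\sigma(z_k)G_k=\Phi_k(x_k,z_k)\le q_k+r_k. \tag{3.6}$$

Dropping the nonnegative terms $c_0\sigma(z_k)$ and $\sigma(z_k)G_k$ on the left gives (3.3). Using instead $\Phi_0\ge q_0$, $q_k\le M_P$ and $(A_0)$ gives (3.4).

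For (b), inequality (2.2) and $\Phi_{(\bar y,\bar c)}\ge M_D$ yield

$$\Phi_0(x_k,z_k)\ge M_D-\big(\bar c+\|\bar y-y_0\|\big)\sigma(z_k).$$

Insert this bound and $(A_1)$ in (3.6), and divide by $\sigma(z_k)$. □

The next lemma is the central step.

**Lemma 3.3.** *For all $C\ge0$ and $\tau>0$,*

$$\sum_{k\in I:\ G_k\le C}\min\{t_k,\tau\}\ \le\ 2(C+\tau).$$

*Proof.* Let $F\subset I$ be a finite set on which $G_k\le C$. Put $\lambda_k:=\min\{t_k,\tau\}$ and $T:=\sum_{k\in F}\lambda_k$. Because $1+\langle v_i,v_k\rangle\ge0$, we may discard terms and decrease weights in (3.2). This gives

$$C\ge\sum_{i\in F,\ i<k}\lambda_i\big(1+\langle v_i,v_k\rangle\big)\qquad\text{for all }k\in F.$$

Multiply by $2\lambda_k$ and sum over $k\in F$. With all indices ranging over $F$, symmetry gives

$$
\begin{aligned}
2CT&\ge\sum_{i\ne k}\lambda_i\lambda_k\big(1+\langle v_i,v_k\rangle\big)\\
&=T^2+\Big\|\sum_k\lambda_kv_k\Big\|^2-\sum_k\lambda_k^2\big(1+\|v_k\|^2\big)\ \ge\ T^2-2\tau T.
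\end{aligned}
$$

Hence $T\le2(C+\tau)$ for every such $F$. □

The passage from feasibility to optimality is the usual one (compare [4, Lemma 3.6]).

**Lemma 3.4.** *Suppose that $z_k\to0$ along an infinite set $K\subset I$. Then the whole sequence $\{q_k\}$ converges to $M_P$, and $M_P=M_D$. Moreover, $\{x_k\}_{k\in K}$ is bounded and its weak accumulation points are primal solutions.*

*Proof.* By Proposition 3.1(i) and (2.1), $\{q_k\}$ has a limit $q_\infty\le M_D\le M_P$. By (3.3), $\limsup_{k\in K}f(x_k,z_k)\le q_\infty$. Lemma 2.3 shows that $\{x_k\}_{k\in K}$ is bounded and has weak accumulation points, and that each of them satisfies $M_P\le\varphi(\bar x)\le q_\infty$. Hence $\varphi(\bar x)=q_\infty=M_D=M_P$. □

### 3.1. Algorithm 1

The first rule of [4], called IMSg-1, fixes $\beta>\eta>0$ and requires

$$\min\{\eta,\|z_k\|\}\le s_k\le\max\{\beta,\sigma(z_k)\}.$$

Only the lower bound will be used. The following is the main theorem.

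**Theorem 3.5.** *Under the standing assumptions of Section 2, consider an infinite run of IMSg-1.*

*a) We have $\|z_k\|\to0$ and $q_k\to M_P=M_D$. The sequence $\{x_k\}$ is bounded, and each of its weak accumulation points is a primal solution.*

*b) If $\{(y_k,c_k)\}$ is bounded, it converges in norm to a dual solution. In particular, it is unbounded when $D_*=\emptyset$.*

*c) If $D_*\ne\emptyset$ and $(A_1)$ holds, then $\{(y_k,c_k)\}$ is bounded, and so converges in norm to a dual solution.*

*Proof.* a) Fix $\varepsilon>0$ and put $\tau:=\varepsilon\min\{\eta,\varepsilon\}$. If $\|z_k\|\ge\varepsilon$, then $G_k\le\Delta/\varepsilon$ by (3.4), and $t_k\ge\tau$ by the stepsize rule and $(A_0)$. Lemma 3.3 with $C=\Delta/\varepsilon$ therefore gives

$$\#\{k:\|z_k\|\ge\varepsilon\}\ \le\ 2+\frac{2\Delta}{\varepsilon^2\min\{\eta,\varepsilon\}}. \tag{3.7}$$

Thus $\|z_k\|\to0$, and Lemma 3.4 gives the remaining claims.

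b) The bounded nondecreasing sequence $\{c_k\}$ has a limit $c_*$. By Proposition 3.1(i), $\{y_k\}$ is a Cauchy sequence, and its limit $y_*$ satisfies $\|y_*-y_k\|\le c_*-c_k$. Proposition 2.2 gives $q(y_*,c_*)\ge q_k$ for all $k$. Since $q_k\to M_D$ by (a), we get $(y_*,c_*)\in D_*$.

c) By (3.5), Lemma 3.3 with $C=C_*$ and $\tau=1$ covers every index. Hence $\sum_k\min\{t_k,1\}<\infty$. So $t_k<1$ for large $k$, and $\sum_kt_k<\infty$. Now $c_k\le c_0+(1+\alpha)\sum_it_i$ by (3.1), and $\|y_k-y_0\|\le c_k-c_0$. □

Part (a) is [4, Theorem 3.9] without the hypothesis $\inf_k\alpha_k>0$. Parts (b) and (c) contain [4, Theorems 3.8 and 3.13].

**Remark 3.1.** The strict increase of the dual values [4, Theorem 3.3] was not needed, but it also follows quickly. Suppose that $s_k>0$ and $q_{k+1}=q_k$. Let $\{(x^j,z^j)\}$ be a minimizing sequence for $\Phi_{k+1}$ with finite values. By (2.2) and (3.1), $\Phi_{k+1}(x^j,z^j)\ge q_k+\alpha_kt_k\sigma(z^j)$. Hence $\sigma(z^j)\to0$, so $z^j\to0$ and $f(x^j,z^j)\to q_k$. Lemma 2.3 gives $M_P\le q_k$, so $(y_k,c_k)$ is already a dual solution.

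### 3.2. Algorithm 2

The second rule of [4], called IMSg-2, fixes $\beta>0$ and numbers $\theta_k\in[0,\beta]$ with $\sum_k\theta_k=\infty$. It requires $\theta_k/\sigma(z_k)\le s_k\le\beta/\sigma(z_k)$, that is,

$$\theta_k\le t_k\le\beta.$$

**Theorem 3.6.** *Under the standing assumptions of Section 2, consider a run of IMSg-2.*

*a) If $D_*\neq\emptyset$ and $(A_1)$ holds, the run stops at some iteration $\bar k$ with $\epsilon_*$-optimal primal and dual points. With $C_*$ as in (3.5),*

$$\sum_{k<\bar k}\theta_k\le2(C_*+\beta). \tag{3.8}$$

*b) If the run is infinite, then $c_k\to\infty$, $q_k\to M_P=M_D$ and $\liminf_k\|z_k\|=0$. The sequence $\{x_k\}$ is bounded, and at least one of its weak accumulation points is a primal solution.*

*c) If the run is infinite and either $\inf_k\alpha_k>0$ or $\inf_k\theta_k>0$, then $\|z_k\|\to0$ and every weak accumulation point of $\{x_k\}$ is a primal solution.*

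*Proof.* a) By (3.5) and Lemma 3.3 with $\tau=\beta$, we have $\sum_{k\in I}\theta_k\le2(C_*+\beta)$. Hence $I$ is finite, and Proposition 3.1(ii) applies.

b) Since $\sum_kt_k=\infty$, (3.1) gives $c_k\to\infty$. For each $\varepsilon>0$, (3.4) and Lemma 3.3 give

$$\sum_{k:\ \|z_k\|\ge\varepsilon}t_k\le2(\Delta/\varepsilon+\beta). \tag{3.9}$$

So $\|z_k\|<\varepsilon$ for infinitely many $k$. Thus $z_k\to0$ along a subsequence, to which Lemma 3.4 applies. It remains to bound $\{x_k\}$. By (3.2) and (3.4),

$$\|z_k\|\sum_{i<k}\alpha_it_i\le\Delta. \tag{3.10}$$

Some $t_i$ is positive, so $\{z_k\}$ is bounded. Then $\{x_k\}$ is bounded by (3.3) and Lemma 2.3.

c) If $\inf_k\alpha_k>0$, the sum in (3.10) tends to infinity. If $\inf_k\theta_k>0$, the sum in (3.9) has finitely many terms for each $\varepsilon$. In both cases $\|z_k\|\to0$, and Lemma 3.4 applies to the whole sequence. □

The conclusions of (c) are stated in [4, Theorem 3.14(b)] with no additional hypothesis. The proof there invokes the argument of [4, Theorem 3.9], which assumes $\inf_k\alpha_k>0$. Some such hypothesis is necessary.

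**Proposition 3.7.** *There is a problem with $X=H=\mathbb R$ and $\sigma=|\cdot|$, satisfying all standing assumptions of [4], and an infinite run of IMSg-2 satisfying $(A_1)$, such that $z_k\not\to0$ and $\{x_k\}$ has an accumulation point that is not a primal solution.*

*Proof.* Take $\beta=1$, $\alpha=2$ and $\alpha_k=2^{-k}$. Let $(t_k,v_k)=(1,-1)$ for even $k$ and $(t_k,v_k)=(2^{-k},1)$ for odd $k$, and put $\theta_k:=t_k$. Define $(y_k,c_k)$ by (3.1), starting from $(y_0,c_0)=(0,1)$.

The numbers $u_k:=c_k+y_k$ and $g_k:=c_k-y_k$ satisfy

$$u_{k+1}-u_k=t_k(1+\alpha_k-v_k),\qquad 0<g_{k+1}-g_k=t_k(1+\alpha_k+v_k)\le3\cdot2^{-k}.$$

Thus $u_k$ increases from $1$ to $+\infty$, while $g_k$ increases to a finite limit $b$. Define

$$f(x,z):=\begin{cases}-\sqrt{|z|}&\text{if }x=z\in[-1,0],\\ -b&\text{if }x=z=1,\\ +\infty&\text{otherwise.}\end{cases}$$

This function is proper and lower semicontinuous, and its domain is compact. The function $\varphi=f(\cdot,0)$ is finite only at $0$, and $M_P=0$. We have

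$$\Phi_k(z,z)=u_k|z|-\sqrt{|z|}\quad(-1\le z\le0),\qquad \Phi_k(1,1)=g_k-b<0.$$

Hence $q_k=\min\{-1/(4u_k),\,g_k-b\}\to0$, and $M_D=0$.

Take $r_k:=-q_k$. These tolerances are positive, tend to zero and satisfy $(A_1)$. Step 1 accepts any point with $\Phi_k\le0$. We may therefore choose $x_k=z_k=-1/u_k^2$ for even $k$ and $x_k=z_k=1$ for odd $k$. With $s_k:=\theta_k/|z_k|$, Step 2 reproduces the dual sequence defined above. Thus $z_k=1$ infinitely often, and $1$ is an accumulation point of $\{x_k\}$ with $\varphi(1)=+\infty$. □

### 3.3. Comparison with earlier proofs

The main result of [4] rests on three separate arguments.

1. Dual boundedness is proved by contradiction. This uses a bound on $\sigma(z_k)$, the upper bound on the stepsizes, a recursion for $\|y_k-\bar y\|^2$, and a lemma transferring boundedness from $\{y_k\}$ to $\{c_k\}$ [4, Lemmas 3.4, 3.5(b), 3.7 and Theorem 3.8].
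2. Primal convergence is proved by cases, according to whether the dual sequence is bounded. The unbounded case requires $\inf_k\alpha_k>0$ [4, Theorem 3.9].
3. Convergence of the whole dual sequence is obtained from the theory of quasi-Fejér sequences [4, Lemma 3.11, Proposition 3.12 and Theorem 3.13].

That proof also uses the zero duality gap theorem of [7] and the existence of exact minimizers of the subproblems.

Here Lemma 3.3 replaces both of the first two arguments, and the third reduces to the Cauchy criterion. No exact minimizer is used, and the equality $M_P=M_D$ is a conclusion of Theorem 3.5. The saving comes from (3.6). The same expansion underlies [4, Lemma 3.5(a)], but there the terms $1+\langle v_i,v_k\rangle$ are discarded, which leaves an estimate of the form (3.10). Keeping these terms is what removes the lower bound on $\alpha_k$. It also gives the explicit bounds (3.7) and (3.8), which do not appear in [4].

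Strong dual convergence is due to Burachik and Liu [6], and we do not claim it as new. Their Lagrangian is more general than the one treated here. They first establish strong duality by a separate argument, and they describe some of their proofs as similar to those of [4].

Dolgopolik's universal convergence theorem [8] isolates, for a large class of primal-dual methods, the limiting argument that corresponds to our Lemma 3.4. It takes convergence of the infeasibility measure to zero as a hypothesis. For IMSg-1 that convergence and the boundedness of the dual sequence are the substantial steps, and Lemma 3.3 supplies both.
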